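\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\newtheorem{conj}[subsection]{Conjecture}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\card}{\operatorname{card}}

\begin{document}

\title{Quantization for uniform distributions on regular simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove sharp lower bounds for the quadratic quantization error of the uniform distribution on a regular simplex of dimension $d\geq2$. For two points and every $d$, an optimal partition cuts off one corner parallel to the opposite facet, in the ratio $t$ given by $t+\dots+t^d=d/2$. This extends the golden ratio theorem of Dettmann and Roychowdhury for the equilateral triangle. For $n_0\leq n\leq d+1$, where $n_0$ is a large absolute constant, we find all optimal sets of $n$-means and express the error exactly through harmonic numbers. That formula fails for $n=2$ and, when $d$ is large, for $n=d+2$.
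\end{abstract}

\maketitle

\section{Introduction}

Quantization asks how well a probability distribution can be represented by finitely many points. Good configurations are usually found by symmetry or by numerical search. Showing that they cannot be improved requires a lower bound valid for all configurations, and beyond dimension one such bounds are seldom exact. The book \cite{GL} is a general reference.

For a probability measure $P$ on a Euclidean space, the $n$th \emph{quantization error} is
\[
V_n=\inf\Big\{\int\min_{a\in\alpha}\|x-a\|^2\,dP(x):\ \card(\alpha)\leq n\Big\}.
\]
A minimizer $\alpha$ is an \emph{optimal set of $n$-means}. The \emph{Voronoi region} of $a\in\alpha$ consists of the points for which $a$ is a nearest element of $\alpha$. Call $\alpha$ \emph{stationary} if each of these regions has positive mass and has its own point of $\alpha$ as centroid. We use the following facts from \cite[Sections 4 and 5]{GL}.

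\begin{prop}\label{prop:known}
Let $P$ have a density and a finite second moment.

$(i)$ Optimal sets of $n$-means exist, have exactly $n$ points, and are stationary.

$(ii)$ If $P$ is a distribution on $\R$ with a log-concave density, then there is only one stationary set of $n$ points.
\end{prop}

Dettmann and Roychowdhury \cite{DR} studied the uniform distribution on an equilateral triangle. By solving the stationarity equations, they showed that the optimal two-means divide it into a smaller equilateral triangle and a trapezoid whose areas are in the golden ratio. They obtained three- and four-means by solving these equations under an assumed mirror symmetry. Their three-means are the centroids of the regions nearest to the three vertices. We know of no corresponding determination of $V_n$, $n\geq2$, for regular simplices of dimension at least three. For the Gaussian distribution, the optimal three-means in every dimension were recently found by Gou and Long \cite{GoL}.

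In this paper we ask how far the two- and three-point results of \cite{DR} extend. Let $P$ be uniform on a regular simplex of dimension $d\geq 2$ with edges of length $\sqrt2$; for unit edges, all errors are halved. In Theorem~\ref{th:two} we show that, for every such $d$,
\begin{equation}\label{eq:V2}
V_2=\frac{d}{(d+1)(d+2)}-\frac{2(1-t)t^{d+1}}{d+1},
\qquad\text{where } t>0,\quad t+t^2+\dots+t^d=\frac d2 .
\end{equation}
In Theorem~\ref{th:n} we show that there is an absolute constant $n_0$ such that
\begin{equation}\label{eq:Vn}
V_n=\frac{d}{(d+1)(d+2)}-\frac{n\,(H_n-1)^2}{(n-1)(d+1)^2},
\qquad H_n=1+\frac12+\dots+\frac1n,
\end{equation}
whenever $n_0\leq n\leq d+1$. Both theorems list all the optimal sets. Corollary~\ref{cor:elbow} shows that, for large $d$, the range of \eqref{eq:Vn} ends exactly at $n=d+1$. For $d=2$ and $n=3$, half the right side of \eqref{eq:Vn} is the value $11/432$ of \cite{DR}. However, our $n_0$ is very large and is not computed, so Theorem~\ref{th:n} does not cover that case.

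For two points we first reduce to cuts parallel to two complementary faces. The scheme of this reduction, which limits the number of distinct coordinates of a critical direction, is familiar from the study of sections of the simplex \cite{AG,BP}, and the differentiation formulas are those of \cite[Section 2.2]{BTT}. The main task is then to compare the remaining cuts, whose errors are very close. For this we use a substitution from Watson's treatment of a problem of Ramanujan \cite{W}. For $n$ points we bound the contribution of each point separately against a common comparison function. This device is the Lagrangian bound of location theory \cite{CFN}, and is also the Lai--Robbins bound for a maximum \cite{LR}. The work lies in finding a comparison function for which the bound is exact.

\section{Basic results on the uniform distribution on a simplex}

Put $N=d+1$. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$, let $\one_K=\sum_{i\in K}e_i$, and let $\one$ be the sum of all the $e_i$. The simplex $\triangle$ is the convex hull of the $e_i$, and its centroid is $o=\one/N$. Let $X$ be uniform on $\triangle$. We write $y_+=\max(y,0)$.

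Let $Z=(Z_1,\dots,Z_N)$ have independent standard exponential coordinates. It is classical \cite[Chapter V]{D} that we may take $X=Z/\sum_iZ_i$, and that $X$ is then independent of $\sum_iZ_i$. A sum of $k$ coordinates of $X$ has the beta distribution with parameters $k$ and $N-k$. Adding the variances of the coordinates gives $V_1=d/((d+1)(d+2))$.

For a finite set $\mathcal C\subset\R^N$, define the \emph{gain} of $\alpha=o+\mathcal C/N$ by
\begin{equation}\label{eq:gain}
G(\alpha)=N^2\Big(V_1-E\min_{a\in\alpha}\|X-a\|^2\Big)
=E\max_{c\in\mathcal C}\big(2c\cdot(NX-\one)-\|c\|^2\big).
\end{equation}
Lower bounds on the error are thus upper bounds on the gain.

\begin{lemma}\label{lem:exp}
Put $\ell_c=2c\cdot(Z-\one)-\|c\|^2$. Then $G(\alpha)\leq E\max_{c\in\mathcal C}\ell_c$. Equality holds if a maximizing $c$ can be chosen as a function of $X$.
\end{lemma}

\begin{proof}
Since $E(Z\mid X)=NX$, formula \eqref{eq:gain} reads $G(\alpha)=E\max_cE(\ell_c\mid X)$.
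\end{proof}

For a bounded real random variable $Y$ with a density and mean zero, write
\[
F(x)=P(Y<x),\qquad I(x)=E(Y;\,Y>x),\qquad D(x)=E|Y-x| .
\]
For a unit vector $u\perp\one$, let $Y_u=Nu\cdot X$, and let $D_u$ be its function $D$.

\begin{lemma}\label{lem:line}
The optimal sets of two-means are the sets $\{o+(x\pm D_u(x))u/N\}$ for which $(u,x)$ maximizes $D_u(x)^2-x^2$. For fixed $u$ and $Y=Y_u$, the largest gain of two points on the line $o+\R u$ is
\begin{equation}\label{eq:B}
\max_x\big(D(x)^2-x^2\big)=\max_{0<F(x)<1}\frac{I(x)^2}{F(x)(1-F(x))}.
\end{equation}
\end{lemma}

\begin{proof}
An optimal pair is stationary, so it lies in $\triangle$ on a line through $o$. By \eqref{eq:gain}, the pair $o+(x\pm r)u/N$ with $r\geq0$ has gain $2rD_u(x)-r^2-x^2$, which is largest at $r=D_u(x)$. Alternatively, fix the cut $x$ and use the conditional means $-I/F$ and $I/(1-F)$ of $Y$ on its two sides. This gives the right side of \eqref{eq:B}.
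\end{proof}

\begin{note}\label{note:unique}
We have $D'=2F-1$ and $D=2I+xD'$. Hence, inside the support,
\[
DD'-x=4F(1-F)\Big[\frac12\Big(\frac I{1-F}-\frac IF\Big)-x\Big],
\]
which vanishes exactly at the cuts of stationary pairs. If $Y$ has a log-concave density, Proposition~\ref{prop:known}$(ii)$ shows that there is only one such zero. It is the maximizer of $D^2-x^2$.
\end{note}

\section{Optimal sets of 2-means}

We begin by restricting the direction $u$.

\begin{lemma}\label{lem:values}
If $(u,x)$ maximizes $D_u(x)^2-x^2$, then the coordinates of $u$ take exactly two values.
\end{lemma}

\begin{proof}
Changing the signs of $u$ and $x$ if necessary, assume $x\geq0$. Put $a=u-x\one/N$, $S=a\cdot Z$ and $\Phi(a)=E(S_+)$. Then $D_u(x)=E|S|=2\Phi(a)+x$. So $a$ maximizes $\Phi$ among vectors with the same norm and with coordinate sum $-x$. The maximal gain is positive, so $a$ has coordinates of both signs.

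Let $Z',Z''$ be further independent standard exponentials, and let $L(y,z)>0$ be the density of $S+yZ'+zZ''$ at $0$. By Fourier inversion it depends continuously on $(a,y,z)$. Comparing characteristic functions gives
\[
P(S+yZ'>0)-P(S+zZ'>0)=(y-z)L(y,z).
\]
Since $E(Z_i;\,S>0)=P(S+a_iZ'>0)$, it follows that
\[
\partial_i\Phi=P(S+a_iZ'>0),\qquad
\partial_i^2\Phi=2L(a_i,a_i),\qquad
\partial_i\partial_j\Phi=L(a_i,a_j)\quad(i\neq j).
\]

We claim that all minors of $L$ of orders $2$ and $3$, with increasing arguments, are nonpositive. Let $\varphi$ be the density of $-S$, and for $y\neq0$ let $p(y,\cdot)$ be the density of $yZ'$. Then
\[
L(y,z)=\iint p(y,s)\,\varphi(s+s')\,p(z,s')\,ds\,ds'.
\]
All minors of $p$ are nonnegative. Indeed, $p$ is block diagonal according to sign, and both blocks are $|y|^{-1}e^{s(-1/y)}$ with $-1/y$ increasing. The density of a linear combination of independent exponentials is a P\'olya frequency function, which means that all minors of $\varphi(s-s')$ are nonnegative \cite[Chapter 7]{K}. Reversing the columns, the minors of $\varphi(s+s')$ of orders $2$ and $3$ are nonpositive. The Cauchy--Binet formula proves the claim for nonzero arguments, and continuity does the rest.

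Let $b_1<\dots<b_r$ be the values of the coordinates of $a$, with multiplicities $m_1,\dots,m_r$. The Lagrange condition $\partial_i\Phi=\lambda a_i+\mu$ gives $L(b_j,b_k)=\lambda>0$ for $j\neq k$. Write
\[
L(b_k,b_k)=\lambda(1-\delta_k),\qquad \theta_k=(m_k+1)\delta_k .
\]
If a vector equals $h_k$ on the $k$th group of coordinates, then its image under the Hessian of $\Phi$ equals $\lambda\big(\sum_jm_jh_j+(1-\theta_k)h_k\big)$ on that group. As $\Phi$ is homogeneous of degree one, the Hessian annihilates $a$. Therefore
\begin{equation}\label{eq:euler}
(1-\theta_k)b_k=x\qquad(1\leq k\leq r).
\end{equation}
Put $q(h,h')=\sum_km_k\theta_kh_kh'_k$. By \eqref{eq:euler}, $q(h,b)=\sum_km_kh_k(b_k-x)$, and in particular $q(b,b)=\|a\|^2+x^2$. The second-order condition for a maximum now says that
\begin{equation}\label{eq:second}
q(h,h)\geq0\quad\text{whenever}\quad \sum_km_kh_k=0\ \text{ and }\ q(h,b)=0 .
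\end{equation}

Suppose that $r\geq3$. For $1<k<r$, the minor with rows $1,k$ and columns $k,r$ gives $\delta_k\leq0$. If $r\geq4$, the minor with rows and columns $2,3$ then forces $\delta_2=\delta_3=0$, so $b_2=b_3=x$ by \eqref{eq:euler}. Hence $r=3$. Since $b_1<0\leq x$, we have $\delta_1>0$. Rows $1,3$ and columns $2,3$ give $\delta_3\geq0$, so $x\leq b_3<\|a\|$. The minor of order three gives
\begin{equation}\label{eq:det}
\delta_1\delta_2+\delta_1\delta_3+\delta_2\delta_3-\delta_1\delta_2\delta_3\leq0 .
\end{equation}
If $\delta_2=0$, this again forces $\delta_3=0$, which is impossible. So $\delta_2<0$. Moreover $m_2=1$. Otherwise, for $i\neq j$ in the second group, the Hessian would take the value $2\lambda(1-\delta_2)>\lambda\|e_i-e_j\|^2$ on the tangent vector $e_i-e_j$.

Thus $q$ takes a negative value. Since $q(b,b)>0$, it does so at some $h$ with $q(h,b)=0$. If $\theta_3=0$, then $(0,0,1)$ is in the kernel of $q$, and adding a suitable multiple of it to $h$ contradicts \eqref{eq:second}.

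If $\theta_3>0$, put $v_k=1/\theta_k$, so that $q(h,v)=\sum_km_kh_k$ for all $h$. Dividing \eqref{eq:det} by $\delta_1\delta_2\delta_3<0$ gives $\sum_k(m_k+1)v_k\geq1$. As $m_2=1$ and $v_1,v_3>0$, we get $q(v,v)=\sum_km_kv_k\geq\frac12$. Therefore
\[
q(v,v)q(b,b)-q(v,b)^2\geq\tfrac12(\|a\|^2+x^2)-x^2>0 .
\]
So $q$ is positive definite on the plane spanned by $v$ and $b$. It must then be negative on the $q$-orthogonal line, which again contradicts \eqref{eq:second}.
\end{proof}

It remains to consider, for $1\leq k\leq l$ with $k+l=N$, the variable
\[
Y=\sqrt{\frac N{kl}}\,\big(N(X_1+\dots+X_k)-k\big).
\]
Let $B_k$ be the corresponding maximum \eqref{eq:B}. We shall prove that $B_1$ is the largest. Put
\[
\eps=\frac1N,\qquad \gamma=\frac{l-k}{\sqrt{Nkl}},\qquad
g=\gamma^2=\frac1k+\frac1l-4\eps,\qquad
\beta=\frac23+\frac{8g}{135}+\frac{4\eps}{15}.
\]
The density $f$ of $Y$ is log-concave and is supported between the roots of $\omega(x)=1+\gamma x-\eps x^2$. Differentiating the beta density gives $(\omega f)'=-xf$. Hence
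\begin{equation}\label{eq:pearson}
I=\omega f,\qquad D(0)=2f(0),\qquad f'(0)=-\gamma f(0).
\end{equation}

\begin{lemma}\label{lem:median}
We have $0\leq D'(0)\leq\beta\gamma f(0)$.
\end{lemma}

\begin{proof}
If $\gamma=0$, then $Y$ is symmetric and $D'(0)=0$. Let $\gamma>0$. For $\tau>0$, let $x_-<0<x_+$ be the solutions of $I(x)=f(0)e^{-\tau}$, and put
\[
y_\pm=1/|x_\pm|,\qquad \Delta=y_--y_+,\qquad \Pi=y_-y_+ .
\]
Since $I'=-xf$, changing variables on each side of $0$ gives
\begin{equation}\label{eq:laplace}
D'(0)=P(Y<0)-P(Y>0)=f(0)\int_0^\infty e^{-\tau}\Delta(\tau)\,d\tau .
\end{equation}
From $d\tau/dx=x/\omega(x)$ we get $y_\pm'=-y_\pm^3\mp\gamma y_\pm^2+\eps y_\pm$. Consequently
\[
\Delta'=(2\gamma-3\Delta)\Pi+\Delta^2(\gamma-\Delta)+\eps\Delta,\qquad
\Big(\frac1\Pi\Big)'=2-\frac{\Delta(\gamma-\Delta)+2\eps}{\Pi}.
\]
The expansion $\tau=x^2/2-\gamma x^3/3+O(x^4)$ shows that $\Delta\to2\gamma/3$ and $1/\Pi\to0$ as $\tau\to0$. The roots of $\omega$ have product $-1/\eps$, so $\Pi>\eps$. Thus $\Delta'>0$ wherever $\Delta=0$, and $\Delta'<0$ wherever $\Delta=\gamma$. It follows that $0<\Delta<\gamma$ for all $\tau$.

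Now $(1/\Pi)'\leq2-2\eps/\Pi$, and so
\[
\Pi\geq\frac{\eps}{1-e^{-2\eps\tau}}\geq\frac1{2\tau}+\frac\eps2 .
\]
Put $z=\Delta-2\gamma/3$ and $A=4\gamma^3/27+2\gamma\eps/3$. Since $\Delta^2(\gamma-\Delta)\leq4\gamma^3/27$, wherever $z>0$ we have
\[
z'\leq-(3\Pi-\eps)z+A\leq-\frac{3z}{2\tau}+A,
\]
that is, $(\tau^{3/2}z)'\leq A\tau^{3/2}$. Hence $z\leq2A\tau/5$. The integral in \eqref{eq:laplace} is therefore at most $2\gamma/3+2A/5=\beta\gamma$.
\end{proof}

For $k=1$, the corner $\{X_1>1-t\}$ has mass $t^d$, and at this cut $I=\sqrt{Nd}\,(1-t)t^d$. Thus
\begin{equation}\label{eq:B1}
B_1=\max_{0<t<1}\frac{Nd\,(1-t)^2t^d}{1-t^d}.
\end{equation}

\begin{lemma}\label{lem:B1}
If $N\geq5$, then $B_1\geq\frac2\pi\exp(0.01684-0.585\eps+0.095\eps^2)$.
\end{lemma}

\begin{proof}
Take $t=e^{-\xi\eps}$ with $\xi=1.56$, and let $J(z)=\log(\sinh z/z)$. The logarithm of the quotient in \eqref{eq:B1} is
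\[
\Lambda(\eps)=\log\xi-\tfrac12\xi(1+\eps)+2J\big(\tfrac12\xi\eps\big)-J\big(\tfrac12\xi(1-\eps)\big).
\]
We have
\[
\Lambda(0)=\log\frac{\xi^2}{e^\xi-1}>\log\frac2\pi+0.01684,\qquad
\Lambda'(0)=\frac\xi{e^\xi-1}-1>-0.585 .
\]
On $[0,1]$ we have $\frac13-\frac{z^2}{15}\leq J''(z)\leq\frac13$. Hence $\Lambda''>0.19$ on $[0,\frac15]$, and Taylor's theorem applies.
\end{proof}

\begin{lemma}\label{lem:compare}
If $2\leq k\leq N/2$, then $B_k<B_1$.
\end{lemma}

\begin{proof}
If $N=4$, symmetry and Note~\ref{note:unique} give $B_2=D(0)^2=9/16$, while $t=0.7$ in \eqref{eq:B1} gives $B_1>0.563$. Let $N\geq5$. Since $k\geq2$ and $\eps\leq\frac15$,
\begin{equation}\label{eq:range}
g\leq\frac12-3\eps+\frac{2\eps^2}{1-2\eps}
\leq\frac12-3\eps+\frac{10}3\eps^2\leq\frac12-\frac73\eps .
\end{equation}
In particular $\beta\leq\frac34$.

\emph{The value at $0$.} Write $\Gamma(m)=\sqrt{2\pi}\,m^{m-1/2}e^{-m+r_m}$, where $\frac1{12m}-\frac1{360m^3}<r_m<\frac1{12m}$ by Stirling's formula. Then $f(0)=(2\pi)^{-1/2}e^{r_N-r_k-r_l}$. As $k\geq2$ and $l\geq3$,
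\[
D(0)^2\leq\frac2\pi\exp\Big(0.00091-\frac g6-\frac\eps2\Big).
\]
Lemma~\ref{lem:B1} and the middle bound in \eqref{eq:range} give
\[
B_1\geq\frac2\pi\exp\Big(0.00267+\frac{0.085}3\,g-\frac\eps2\Big).
\]
Using $g\leq\frac12$, we conclude that
\begin{equation}\label{eq:ratios}
\frac1{D(0)^2}\geq1.569\Big(1+\frac g6+\frac\eps2\Big),\qquad
\frac{B_1}{D(0)^2}\geq e^{0.00176+0.195g}>1+0.1988g+0.019g^2 .
\end{equation}

\emph{The position of the maximum.} By log-concavity and \eqref{eq:pearson}, we have $D''(x)=2f(x)\leq D(0)e^{-\gamma x}$. Use $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, integrate, and apply Lemma~\ref{lem:median}. For $0\leq s\leq1$ this gives
\begin{align}
\frac{D'(\gamma s)}{D(0)}&\leq\gamma\Big(\frac\beta2+s-\frac{gs^2}2+\frac{g^2s^3}6\Big),\notag\\
\frac{D(\gamma s)}{D(0)}&\leq1+\frac g2(\beta s+s^2)-\frac{g^2s^3}6\Big(1-\frac{gs}4\Big).\label{eq:D}
\end{align}
Taking $s=1$ and using \eqref{eq:ratios}, we find that
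\[
D(\gamma)D'(\gamma)\leq\gamma\,\frac{0.64(1+0.875g)(1.375-0.4g)}{1+g/6}
=\gamma\,\frac{0.88+0.514g-0.224g^2}{1+g/6}\leq\gamma .
\]
Also $D(0)D'(0)\geq0$. By Note~\ref{note:unique}, $B_k=D(\gamma s)^2-gs^2$ for some $s\in[0,1]$.

\emph{The comparison.} Write the right side of \eqref{eq:D} as $T_1-T_2$, with $T_1=1+\frac g2(\beta s+s^2)$. Since $2T_1-T_2\geq2(1+gs/3)$ and $(1-gs/4)(1+gs/3)\geq1$, its square is at most $T_1^2-g^2s^3/3$. Hence
\begin{align*}
\frac{D(\gamma s)^2}{D(0)^2}
&\leq1+g(\beta s+s^2)+g^2\Big(\frac{\beta^2s^2}4+\Big(\frac\beta2-\frac13\Big)s^3+\frac{s^4}4\Big)\\
&\leq1+g(0.6667s+s^2+0.39\eps s)+g^2(0.06s+0.1213s^2+0.015s^3+0.25s^4).
\end{align*}
The last step uses $\beta^2/4\leq0.1213+0.097\eps$ and $\beta/2-1/3\leq0.015+0.134\eps$. Together with \eqref{eq:ratios}, this yields
\[
\frac{B_1-B_k}{D(0)^2}>g\,(A_0+gA_1+\eps A_2),
\]
where
\begin{align*}
A_0&=0.1988-0.6667s+0.569s^2,\\
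A_1&=0.019-0.06s+0.14s^2-0.015s^3-0.25s^4,\\
A_2&=-0.39s+0.78s^2 .
\end{align*}
By \eqref{eq:range}, the point $(g,\eps)$ lies in the triangle with vertices $(0,0)$, $(0,\frac3{14})$ and $(\frac12,0)$. It suffices to check that $A_0+gA_1+\eps A_2>0$ at these vertices. The quadratics $A_0$ and $A_0+\frac3{14}A_2$ have negative discriminants and positive constant terms. At the third vertex, put $s=\frac23+v$ with $-\frac23\leq v\leq\frac13$. Expanding in $v$ gives
\[
A_0+\tfrac12A_1\geq0.0009-0.003|v|+0.16v^2>0 .\qedhere
\]
\end{proof}

By Lemmas~\ref{lem:line}, \ref{lem:values} and \ref{lem:compare}, the optimal partitions are exactly those which cut off a corner $\{X_i>1-t\}$, with $t$ maximizing \eqref{eq:B1}. The quotient there tends to $0$ at both ends of $(0,1)$. Its derivative vanishes only when $d(1-t)=2t(1-t^d)$, and then its value is $2N(1-t)t^{d+1}$. We have proved the following theorem.

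\begin{theorem}\label{th:two}
Let $d\geq2$, and let $t$ be the positive root of $t+t^2+\dots+t^d=d/2$. The uniform distribution on $\triangle$ has exactly $d+1$ optimal sets of two-means, one for each vertex. Each consists of the centroid of the simplex obtained by shrinking $\triangle$ towards that vertex in the ratio $t$, and the centroid of the rest of $\triangle$. The error is given by \eqref{eq:V2}.
\end{theorem}

\begin{note}
For $d=2$ we recover the values $t=(\sqrt5-1)/2$ and $V_2/2\approx0.0532767$ of \cite{DR}. For the tetrahedron, $t\approx0.6914$. As $d\to\infty$, the mass $t^d$ of the corner tends to $e^{-\xi}\approx0.2032$, where $\xi$ is the positive root of $\xi=2(1-e^{-\xi})$.
\end{note}

\section{Optimal sets of $n$-means}

Let $2\leq n\leq N$, and let $K\subset\{1,\dots,N\}$ have $n$ elements. Put
\[
\kappa=\frac n{n-1}(H_n-1),\qquad
p_i=\kappa\Big(e_i-\frac1n\one_K\Big)\quad(i\in K),\qquad
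\alpha_K=\Big\{o+\frac{p_i}N:\ i\in K\Big\}.
\]
The Voronoi regions of $\alpha_K$ sort the points of $\triangle$ by the nearest of the vertices $e_i$, $i\in K$. For $n=N=3$ this is the configuration of three points in \cite{DR}.

\begin{theorem}\label{th:n}
There is an absolute constant $n_0$ such that, for $n_0\leq n\leq d+1$, the optimal sets of $n$-means for the uniform distribution on $\triangle$ are exactly the $\binom{d+1}n$ sets $\alpha_K$. The error is given by \eqref{eq:Vn}.
\end{theorem}

In the next three lemmas we take $K=\{1,\dots,n\}$. All implied constants are absolute; in particular they do not depend on $N$. Note that $\kappa=\log n+O(1)$. Let $\bar Z$ be the mean of $Z_1,\dots,Z_n$, and let $Z_{(1)}\geq Z_{(2)}$ be the two largest of these variables. Recall that the maximum of $m$ independent standard exponentials is distributed as $\sum_{j\leq m}Z_j/j$, and that $Z_{(1)}-Z_{(2)}$ is standard exponential \cite[Chapter V]{D}. In the notation of Lemma~\ref{lem:exp},
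\begin{equation}\label{eq:candidate}
\ell_{p_i}=2\kappa(Z_i-\bar Z)-\kappa^2\Big(1-\frac1n\Big),\qquad
G(\alpha_K)=E\max_{i\in K}\ell_{p_i}=\kappa(H_n-1).
\end{equation}
Our comparison functions are
\[
\psi_\sigma=\max_{i\in K}\ell_{p_i}-\sigma\,(Z_{(1)}-Z_{(2)}),\qquad0<\sigma\leq\kappa .
\]
They decrease as $\sigma$ increases. We shall also use the elementary bound
\begin{equation}\label{eq:mgf}
\log Ee^{s(Z_1-1)}=-s-\log(1-s)\leq\frac{s^2}{2\delta}\qquad(0<\delta\leq1,\ s\leq1-\delta).
\end{equation}
Fix $\eta=1/64$. The first lemma treats points near $p_1$, and is an equality at $p_1$.

\begin{lemma}\label{lem:near}
There is an absolute constant $C$ such that, for $0<\sigma\leq\kappa$ and $\|h\|\leq\eta$,
\[
E(\ell_{p_1+\sigma h}-\psi_\sigma)_+\leq\frac\sigma n\exp\Big(\Big(C-\frac\sigma2\Big)\|h\|^2\Big).
\]
\end{lemma}

\begin{proof}
By continuity we may assume $h\neq0$. Let $M=\max(Z_2,\dots,Z_n)$, and let $\widetilde E$ denote expectation conditional on $Z_1>M$. For a function $T$ of $Z_2,\dots,Z_N$ we have $\widetilde ET=E(ne^{-M}T)$. Since $\widetilde EZ_1=H_n$ and $\widetilde E\bar Z=1$, the vector $Q=\widetilde EZ$ equals $\one+p_1$. Lack of memory gives $Q_1=\widetilde EM+1$.

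We have $\ell_{p_1}-\psi_\sigma\leq\sigma(Z_1-M)$. Indeed, equality holds if $Z_1\geq M$. Otherwise $Z_{(1)}-Z_{(2)}\leq M-Z_1$, so the left side is at most $(2\kappa-\sigma)(Z_1-M)\leq\sigma(Z_1-M)$. Also
\[
\ell_{p_1+\sigma h}=\ell_{p_1}+2\sigma h\cdot(Z-Q)-\sigma^2\|h\|^2 .
\]
Put $a=1+2h_1\in[\frac12,2]$ and
\[
U=2h_1(M+1-Q_1)+2\sum_{i\geq2}h_i(Z_i-Q_i).
\]
Then $\widetilde EU=0$, and
\[
\frac{\ell_{p_1+\sigma h}-\psi_\sigma}{\sigma}\leq a(Z_1-M)+U-2h_1-\sigma\|h\|^2 .
\]
For every real $y$ we have $E(aZ_1-y)_+\leq ae^{-y/a}$. Integrating first over $Z_1$, we obtain
\[
E(\ell_{p_1+\sigma h}-\psi_\sigma)_+\leq
\frac\sigma n\,e^{-\sigma\|h\|^2/a}\cdot ae^{-2h_1/a}\cdot\widetilde Ee^{U/a}.
\]
The factor $ae^{-2h_1/a}$ is $\exp(O(h_1^2))$. It remains to show that $\widetilde Ee^{U/a}\leq1+O(\|h\|^2)$.

For $s\in\{-\frac12,\frac12,2\}$ we have $Ee^{-sM}=\prod_{j<n}(1+s/j)^{-1}=O(n^{-s})$. So $E(ne^{-M})^2$ and $Ee^{|M-\log n|/2}$ are bounded. By \eqref{eq:mgf}, so is $Ee^{|v\cdot(Z-\one)|/2}$ for $v=(h-h_1e_1)/\|h\|$. Since $Q_1=\log n+O(1)$ and $\sum_{i\geq2}(Q_i-1)^2\leq\kappa^2/n=O(1)$,
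\[
|U|\leq2\|h\|\big(|M-\log n|+|v\cdot(Z-\one)|+O(1)\big).
\]
H\"older's inequality with exponents $2,4,4$ now gives $\widetilde E\exp(|U|/(16\|h\|))=O(1)$. Finally, apply $e^y\leq1+y+y^2e^{|y|}$ to $y=U/a$. Here $\widetilde Ey=0$ and $|y|\leq|U|/(32\|h\|)$, so $y^2e^{|y|}\leq O(\|h\|^2)\exp(|U|/(16\|h\|))$. This proves the required bound.
\end{proof}

\begin{lemma}\label{lem:far}
Suppose that $c_1=\max_{i\leq N}c_i$ and $\|c-p_1\|\geq\eta\kappa$. Then $E(\ell_c-\psi_\kappa)_+=o(1/n)$ as $n\to\infty$, uniformly in $c$ and $N$.
\end{lemma}

\begin{proof}
Put $\delta=\eta^2/2000$. We have
\begin{equation}\label{eq:split}
(\ell_c-\psi_\kappa)_+\leq\big((1-\delta)\kappa^2-\psi_\kappa\big)_++\big(\ell_c-(1-\delta)\kappa^2\big)_+ .
\end{equation}
Since $\psi_\kappa\geq2\kappa(Z_{(2)}-\bar Z)-\kappa^2$, the first term on the right is at most
\[
2\kappa(y-Z_{(2)})_++2\kappa(\bar Z-2)_+,\qquad y=(1-\delta/2)\kappa+2 .
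\]
Here $P(Z_{(2)}\leq y)\leq n\exp(-(n-1)e^{-y})$, and $(n-1)e^{-y}$ has order $n^{\delta/2}$. Moreover $E(\bar Z-2)_+\leq Ee^{n(\bar Z-2)/2}=(2/e)^n$. So the first term has expectation $o(1/n)$.

For the second term, put $w=c/\kappa$ and $\rho=1+\|w\|^2$. Then
\[
\ell_c-(1-\delta)\kappa^2=2\kappa\big(w\cdot(Z-\one)-\tfrac12\kappa(\rho-\delta)\big).
\]
Let $\theta>0$ satisfy $\theta w_1\leq1-\delta$ and $\theta\|w\|\leq2$. The inequality $z_+\leq e^{\theta z}/\theta$ and \eqref{eq:mgf} give
\begin{equation}\label{eq:chernoff}
E\big(\ell_c-(1-\delta)\kappa^2\big)_+\leq\frac{2\kappa}\theta\exp\Big(\frac2\delta-\frac{\theta\kappa}2(\rho-\delta)\Big).
\end{equation}
If $\|w\|>10$, take $\theta=1/(2\|w\|)$. The bound is then $O(\kappa\|w\|e^{-\kappa\|w\|/4})=O(n^{-2})$.

If $\|w\|\leq10$, then $\rho\leq101$. For large $n$ we have $\|w-e_1\|\geq\eta-n^{-1/2}\geq\eta/2$, and hence
\[
2w_1=\rho-\|w-e_1\|^2\leq(1-4\delta)\rho .
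\]
So $\theta=2(1+2\delta)/\rho$ satisfies both conditions, and
$\frac12\theta(\rho-\delta)\geq(1+2\delta)(1-\delta)\geq1+\delta/2$. The bound \eqref{eq:chernoff} is then $O(\kappa n^{-1-\delta/2})$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\sigma_0=\max(4C,4/\eta^2)$. There is an absolute constant $n_0$ with the following property. If $n\geq n_0$, then $\kappa\geq\sigma_0$, and every $c\in\R^N$ which has a largest coordinate with index in $K$ satisfies
\[
E(\ell_c-\psi_{\sigma_0})_+\leq\frac{\sigma_0}n .
\]
The inequality is strict unless $c$ is one of the $p_i$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $c_1$ is a largest coordinate. Let $r=\|c-p_1\|$. If $r\leq\eta\sigma_0$, apply Lemma~\ref{lem:near} with $\sigma=\sigma_0$. If $\eta\sigma_0<r\leq\eta\kappa$, apply it with $\sigma=r/\eta$. Since $\psi_{\sigma_0}\geq\psi_\sigma$, this gives
\[
E(\ell_c-\psi_{\sigma_0})_+\leq\frac\sigma n\,e^{-\sigma\eta^2/4}\leq\frac4{e\eta^2n}<\frac{\sigma_0}n .
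\]
If $r>\eta\kappa$, use $\psi_{\sigma_0}\geq\psi_\kappa$ and Lemma~\ref{lem:far}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:n}]
Let $\alpha=o+\mathcal C/N$ have $n$ points. For each $c\in\mathcal C$ select the index of a largest coordinate, and choose a set $K$ of exactly $n$ indices containing all those selected. Form $\psi=\psi_{\sigma_0}$ from this $K$. Pointwise,
\[
\max_{c\in\mathcal C}\ell_c\leq\psi+\sum_{c\in\mathcal C}(\ell_c-\psi)_+ .
\]
By \eqref{eq:candidate}, $E\psi=G(\alpha_K)-\sigma_0$. Lemmas~\ref{lem:exp} and \ref{lem:cap} therefore give
\begin{equation}\label{eq:dual}
G(\alpha)\leq G(\alpha_K)-\sigma_0+\card(\alpha)\,\frac{\sigma_0}n .
\end{equation}
Thus $G(\alpha)\leq G(\alpha_K)$. Equality requires every $c\in\mathcal C$ to be one of the $p_i$, which means $\alpha=\alpha_K$. All the sets $\alpha_K$ have gain $\kappa(H_n-1)$, and \eqref{eq:Vn} follows from \eqref{eq:gain}.
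\end{proof}

Some lower restriction on $n$ is necessary. For $n=2$ the direction of $\alpha_K$ has three different coordinates, so \eqref{eq:Vn} fails for every $d\geq2$ by Lemma~\ref{lem:values}. At the other end, the benefit of an extra point drops by a factor of order at least $\log d$ once every vertex has been used.

\begin{cor}\label{cor:elbow}
If $d+1\geq n_0$, then for every $m\geq1$,
\[
V_{d+1+m}\geq V_{d+1}-\frac{\sigma_0\,m}{(d+1)^3}.
\]
In contrast, $V_d-V_{d+1}\sim2d^{-3}\log d$ as $d\to\infty$. Formula \eqref{eq:Vn} is false for $n=d+2$ when $d$ is large.
\end{cor}

\begin{proof}
When $K=\{1,\dots,N\}$, Lemma~\ref{lem:cap} applies to every $c$. So \eqref{eq:dual}, with $n=N$, holds for sets $\alpha$ of any size, which is the first assertion. The other two follow because the increments of $n(H_n-1)^2/(n-1)$ are asymptotic to $2n^{-1}\log n$.
\end{proof}

We have not proved \eqref{eq:Vn} for $n=d+1<n_0$. Theorem~\ref{th:n} and the three-means of the triangle in \cite{DR} suggest that no restriction on the dimension is needed in this case.

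\begin{conj}
For every $d\geq2$, the only optimal set of $(d+1)$-means for the uniform distribution on $\triangle$ is obtained by shrinking the vertex set towards the centroid in the ratio $(H_{d+1}-1)/d$.
\end{conj}

\end{document}
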